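# Robust functional principal components, one coordinate at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first projection-pursuit principal direction for a scale mixture of Gaussian elements of a Hilbert space, with a simple leading eigenvalue. Each off-diagonal entry in the first row of the estimated eigenprojection is shown to be sub-Gaussian on the scale of Anderson's classical variance formula. The bound holds for every sample size, spectrum and scale estimator, on the event that the maximal scale is bounded below and satisfies a one-sided Lipschitz condition. It needs neither convexity nor uniform convergence. For smooth $M$-scales, the mean deviation and Gini's mean difference, we obtain the normal limit of all linear functionals orthogonal to the target, assuming second moments, a fixed relative eigengap and effective rank $o(n)$. For the median absolute deviation, if the mixing variable has a finite inverse second moment, linear functionals and scores converge at least at the rate $n^{-1/3}$ for every trace-class scatter operator. This includes spectra for which the usual limit process of cube-root asymptotics is unbounded.

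## 1. Introduction

Let $X_1,\dots,X_n$ be observations in a separable Hilbert space $\mathcal H$, and let $s$ be a univariate scale estimator. The first projection-pursuit principal direction is

$$\hat\phi=\arg\max_{\|\alpha\|=1}s(\langle\alpha,X_1\rangle,\dots,\langle\alpha,X_n\rangle).$$

Li and Chen (1985) studied this estimator with a robust $s$ in finite dimension. Its influence function is due to Croux and Ruiz-Gazen (2005), and its limit law to Cui, He and Ng (2003), who assume a uniform Bahadur expansion of the scale. Bali, Boente, Tyler and Wang (2011) carried the method to functional data and proved consistency. They left influence functions and asymptotic distributions open. Bali and Boente (2015) obtained the former.

The consistency and distribution results just cited approximate the objective uniformly over the sphere, and so they pay for the complexity of the whole sphere. That price is too high when many small eigenvalues have a large sum. It is also too high for the median absolute deviation (MAD) when the curves are rough, even if their law is fixed.

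We show that, at elliptical laws, this complexity does not enter the individual coordinates of $\hat\phi$. Let $(\lambda_j,\phi_j)$ be the eigenpairs of the scatter operator $\Gamma$, with $\lambda_1>\lambda_2$. Theorem 4.1 states that, for $j\ge2$,

$$\mathbb P\left(|\langle\hat\phi,\phi_1\rangle\langle\hat\phi,\phi_j\rangle|\ge z\,\frac Lv\,\frac{\sqrt{\lambda_1\lambda_j}}{\sqrt n\,(\lambda_1-\lambda_j)},\ E\right)\le7e^{-z^2/800}.$$

Here $E$ is the event that the maximal scale is at least $v\sqrt{\lambda_1}$ and that a one-sided Lipschitz condition with constant $L$ holds at a maximizer. No other eigenvalue appears in the bound.

The method yields two further results.

- For differentiable scales, consistency implies asymptotic normality of the component of $\hat\phi$ orthogonal to $\phi_1$. This requires only effective rank $\operatorname{tr}\Gamma/\lambda_1=O(n)$ and a relative gap of larger order than $n^{-1/2}$ (Theorem 5.1).
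- For the MAD, every linear functional of $\hat\phi-\phi_1$ is $O_P(n^{-1/3})$, however slowly the eigenvalues decay. The only moment condition concerns small values of the mixing variable (Theorem 6.1). Under distinct eigenvalues, sample splitting extends this rate to any fixed number of directions.

The closest results known to us concern classical principal components. The variance formula goes back to Anderson (1963) and Dauxois, Pousse and Romain (1982). Koltchinskii and Lounici (2016) and Koltchinskii, Löffler and Nickl (2020) proved normality of linear forms of Gaussian sample eigenvectors for effective rank $o(n)$. Loukas (2017) gave coordinatewise finite-sample bounds, which at the normal model involve $\operatorname{tr}\Gamma$. These papers perturb a covariance operator, and a robust scale provides no such operator. A different line of work asks which projections of a high-dimensional point cloud exist or can be found; see Bickel, Kur and Nadler (2018), Montanari and Zhou (2022) and Huang, Sellke and Sun (2026).

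Our proofs reflect the sample in the plane of the first and $j$th standardized scores. If $\hat\phi$ leans towards $\phi_j$, a shorter vector produces the same projections from the reflected sample, so the maximal scale increases. But this increase is an odd function of a single Gaussian vector, and hence it is rarely large.

Two ingredients have precedents. Schechtman (1989) compared two fixed projections by conditioning on their bisector, and we apply his device to two optimal values. Locating an optimizer through invariance and concentration of the optimal value is familiar for disordered systems; see Dembin, Elboim, Hadas and Peled (2024).

Sections 2 and 3 describe the model and the estimators. Sections 4, 5 and 6 state the three results, and Section 7 contains concluding remarks. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Elliptical elements

Throughout, the $X_i=\mu+R_iG_i$ are independent copies of

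$$X=\mu+RG,\qquad G=\sum_{j\ge1}\lambda_j^{1/2}Z_j\phi_j.\tag{2.1}$$

The $Z_j$ are independent standard normal variables, and $R>0$ is independent of them. The $\phi_j$ are orthonormal, and $\lambda_1>\lambda_2\ge\lambda_3\ge\cdots$ is a finite or infinite summable sequence of positive numbers. Put $\Gamma=\sum\lambda_j\phi_j\otimes\phi_j$, and let $F$ be the distribution function of $RZ_1$.

Apart from a possible atom at $\mu$, every elliptical element of infinite rank has this form [Boente, Salibián-Barrera and Tyler (2014)]. Gaussian, Student and Cauchy processes are examples.

For $j\ge2$ and $f\in\mathcal H$, define

$$\kappa_j=\frac{\sqrt{\lambda_1\lambda_j}}{\lambda_1-\lambda_j},\qquad \nu^2(f)=\sum_{j\ge2}\kappa_j^2\langle f,\phi_j\rangle^2.$$

At a fixed Gaussian law, $\nu^2(f)$ is the asymptotic variance of the classical estimator of $\langle\phi_1,f\rangle$.

### 2.2. Scale estimators

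A scale estimator is an upper semicontinuous function $s:\mathbb R^n\to[0,\infty)$ with $s(ay+b\mathbf 1)=|a|s(y)$. Write

$$S(z)=s(R_1z_1,\dots,R_nz_n),\qquad |z|_n^2=\frac1n\sum_i z_i^2.$$

We call $S$ *$L$-calm at $z$* if

$$S(z')\ge S(z)-L|z'-z|_n\quad\text{for all }z'\in\mathbb R^n.$$

For Gaussian data ($R=1$), several scales are calm everywhere. One may take $L=1$ for the standard deviation and the mean deviation, $L=2$ for Gini's mean difference, and $L=\sqrt{n/h}$ for the least trimmed squares scale based on $h$ observations. The last is nonconvex and can have breakdown point $1/2$.

A local condition also suffices, because $S\ge0$:

$$S\text{ is }L_0\text{-Lipschitz on }\{|z'-z|_n\le\delta\}\ \Longrightarrow\ S\text{ is }\max\{L_0,S(z)/\delta\}\text{-calm at }z.\tag{2.2}$$

We refer to the following three estimators as the *standard scales*:

1. the mean deviation, $\min_m n^{-1}\sum|y_i-m|$;
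2. Gini's mean difference, $n^{-2}\sum_{i,k}|y_i-y_k|$;
3. the smooth $M$-scale, $\sup\{s>0:\min_m n^{-1}\sum\chi((y_i-m)/s)\ge\delta_0\}$.

In the third, $\chi$ is even, continuously differentiable, nondecreasing on $[0,\infty)$ and eventually constant, and $\chi(0)=0<\delta_0<\sup\chi$. Tukey's biweight qualifies. We set $\sup\emptyset=0$.

## 3. The estimators

Put $\mathbf G(\alpha)=(\langle\alpha,G_i\rangle)_{i\le n}$ and $\mathbf Z_j=(Z_{ij})_{i\le n}$. The maximal scale is

$$V=\max_{\|\alpha\|\le1}S(\mathbf G(\alpha)).$$

Let $\hat\phi$ be any measurable maximizer of unit norm. Write $\hat\alpha_j=\langle\hat\phi,\phi_j\rangle$, and choose the sign so that $\hat\alpha_1\ge0$. For $L,v>0$, define

$$E(L,v)=\{V\ge v\sqrt{\lambda_1},\text{ and }S\text{ is }L\text{-calm at }\mathbf G(\alpha)\text{ for some maximizer }\alpha\}.$$

**Remark 3.1.** The penalized-norm and sieve estimators of Bali et al. (2011), with nonrandom tuning parameters, fit this framework. They maximize the scale over the unit ball of a Hilbert space that has a bounded embedding $J$ into $\mathcal H$. They are therefore raw estimators for the data $J^*X_i$, whose scatter operator is $J^*\Gamma J$. If its leading eigenvalue is simple, our results apply with its eigenpairs.

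To estimate $m$ directions, split the sample into $m$ blocks of size $\lfloor n/m\rfloor$. The *split-sample estimator* $\tilde\phi_k$ maximizes the scale of block $k$ over the unit vectors orthogonal to $\tilde\phi_1,\dots,\tilde\phi_{k-1}$.

## 4. Finite-sample results

**Theorem 4.1.** *Assume (2.1). For every scale estimator, every $n$, every $j\ge2$ and all $L,v,z>0$,*

$$\mathbb P\Big(|\hat\alpha_1\hat\alpha_j|\ge z\,\frac{L\kappa_j}{v\sqrt n},\ E(L,v)\Big)\le7e^{-z^2/800}.$$

**Corollary 4.1.** *Assume (2.1), and let $W=\hat\alpha_1(\hat\phi-\hat\alpha_1\phi_1)1_{E(L,v)}$. There is an absolute constant $C$ such that, for all $f\in\mathcal H$, $p\ge2$ and $b_j\ge0$,*

$$\big(\mathbb E|\langle W,f\rangle|^p\big)^{1/p}\le Cp\,\frac{L\,\nu(f)}{v\sqrt n},\qquad \mathbb E\sum_{j\ge2}b_j\langle W,\phi_j\rangle^2\le\frac{CL^2}{v^2n}\sum_{j\ge2}b_j\kappa_j^2.$$

*Some remarks.* (i) Suppose that the data are Gaussian and that $s$ is $L$-Lipschitz for $|\cdot|_n$. Take $v=\mathbb Es(\mathbf Z_1)/2$. Since $V\ge\sqrt{\lambda_1}s(\mathbf Z_1)$, Gaussian concentration gives $\mathbb P(E(L,v))\ge1-e^{-nv^2/(2L^2)}$, whatever $\Gamma$ may be.

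(ii) The weights $b_j=1$ measure the error of the direction, and $b_j=\lambda_j$ that of the score of a new curve. With a fixed relative gap, the first bound is governed by $\sum\lambda_j$ and the second by $\sum\lambda_j^2$.

(iii) Because of the factor $\hat\alpha_1$, the theorem does not by itself prevent $\hat\phi$ from being almost orthogonal to $\phi_1$. Corollary 5.1(a) excludes this for the standard scales, for effective ranks up to a small multiple of $n$.

## 5. Asymptotic distribution

In this section the law of $R$ is fixed, while $\Gamma$ may depend on $n$. The following differentiability assumption involves only a univariate sample.

**(D)** There are $\sigma_0>0$ and a function $\psi$ with $0<\mathbb E\{R^2\psi^2(RZ_1)\}<\infty$ for which the following holds. First, $S(\mathbf Z_1)\to\sigma_0$ in probability. Second, for every $\eta>0$ there is $\delta>0$ such that, with probability tending to one,

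$$z\mapsto S(z)-\frac1n\sum_iR_i\psi(R_iZ_{i1})z_i$$

is $\eta$-Lipschitz for $|\cdot|_n$ on $\{|z-\mathbf Z_1|_n\le\delta\}$.

**Theorem 5.1.** *Assume (2.1) and (D). Suppose that $\operatorname{tr}\Gamma=O(n\lambda_1)$, that $\sqrt n(1-\lambda_2/\lambda_1)\to\infty$, and that $\|\hat\phi-\phi_1\|\to0$ in probability. Put*

$$g_j=n^{-1/2}\sum_iR_i\psi(R_iZ_{i1})Z_{ij}.$$

*Then, for every nonrandom sequence $f=f_n$ with $\nu(f)>0$,*

$$\sqrt n\,\langle\hat\phi-\hat\alpha_1\phi_1,f\rangle=\frac1{\sigma_0}\sum_{j\ge2}\kappa_j\langle f,\phi_j\rangle g_j+o_P(\nu(f)).$$

*Consequently,*

$$\frac{\sqrt n\,\langle\hat\phi-\hat\alpha_1\phi_1,f\rangle}{\nu(f)}\xrightarrow{d}N\Big(0,\frac{\mathbb E\{R^2\psi^2(RZ_1)\}}{\sigma_0^2}\Big).$$

Taking $f=\phi_j$ shows that the scale $\kappa_j/\sqrt n$ in Theorem 4.1 is attained. The index $j$ may depend on $n$ in any way.

**Lemma 5.1.** *Assume (2.1) with $\mathbb ER^2<\infty$, and let $s$ be a standard scale. Then (D) holds. Moreover, for all $\gamma,\varepsilon>0$ there is $c>0$ such that $\mathbb P(\|\hat\phi-\phi_1\|>\varepsilon)\le\varepsilon$ whenever $\lambda_2\le(1-\gamma)\lambda_1$ and $\operatorname{tr}\Gamma\le cn\lambda_1$.*

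**Corollary 5.1.** *Assume (2.1) with $\mathbb ER^2<\infty$ and $\lambda_2\le(1-\gamma)\lambda_1$ for a fixed $\gamma>0$. Let $s$ be a standard scale.*

*(a) For every $\varepsilon>0$ there are $c,C,n_0$, not depending on $\Gamma$, with the following property. If $n\ge n_0$ and $\operatorname{tr}\Gamma\le cn\lambda_1$, then with probability at least $1-\varepsilon$,*

$$\|\hat\phi-\phi_1\|^2\le\frac{C\operatorname{tr}\Gamma}{n\lambda_1},\qquad \big\|\Gamma^{1/2}(\hat\phi/\hat\alpha_1-\phi_1)\big\|^2\le\frac{C\operatorname{tr}\Gamma^2}{n\lambda_1}.$$

*(b) If $\operatorname{tr}\Gamma=o(n\lambda_1)$, the conclusions of Theorem 5.1 hold.*

Part (a) covers effective ranks proportional to $n$, where even the classical direction is in general inconsistent [Johnstone and Lu (2009)]. In that range the robust scores remain root-$n$ consistent, up to a common factor, whenever $\operatorname{tr}\Gamma^2/\lambda_1^2$ is bounded.

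## 6. The median absolute deviation

Now let $s(y)=\operatorname{med}_i|y_i-\operatorname{med}(y)|$, with the usual sample median. Its Lipschitz constant for $|\cdot|_n$ is of order $\sqrt n$, so Theorem 4.1 gives no rate directly. The reflection still works if one counts observations instead of measuring their displacement.

**Theorem 6.1.** *Assume (2.1) with $\mathbb ER^{-2}<\infty$, and let $s$ be the MAD. Given $\gamma,T,\varepsilon>0$, there are $C$ and $n_0$, depending only on these numbers and on the law of $R$, with the following property. If $n\ge n_0$, $\lambda_2\le(1-\gamma)\lambda_1$ and $\operatorname{tr}\Gamma\le T\lambda_1$, there is an event $A$ with $\mathbb P(A)\ge1-\varepsilon$ such that $\|\hat\phi-\phi_1\|\le Cn^{-1/4}$ on $A$, and*

$$\mathbb E\big\{\langle\hat\phi-\phi_1,f\rangle^2\,1_A\big\}\le C\|f\|^2n^{-2/3}\qquad\text{for all }f\in\mathcal H.$$

*In particular, $\mathbb E\{\|\Gamma^{1/2}(\hat\phi-\phi_1)\|^21_A\}\le Cn^{-2/3}\operatorname{tr}\Gamma$.*

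Every fixed $\Gamma$ in (2.1) satisfies these conditions for some $\gamma$ and $T$. The tails of $R$ are unrestricted, and all Student processes are included.

**Corollary 6.1.** *Assume (2.1) with $\mathbb ER^{-2}<\infty$ and a fixed $\Gamma$ satisfying $\lambda_1>\dots>\lambda_{m+1}$. For $k\le m$ and every $f\in\mathcal H$, the split-sample MAD estimators, suitably signed, satisfy*

$$\langle\tilde\phi_k-\phi_k,f\rangle=O_P(n^{-1/3}),\qquad\|\Gamma^{1/2}(\tilde\phi_k-\phi_k)\|=O_P(n^{-1/3}).$$

**Remark 6.1.** The approach of Kim and Pollard (1990) would maximize a Gaussian limit process with a quadratic drift. Here its increments would have variance proportional to $\|\Gamma^{1/2}(h-h')\|$, for $h,h'\perp\phi_1$. The unit ball of $\operatorname{span}(\phi_2,\dots,\phi_{j+1})$ contains $2^j$ points at mutual distance at least $1/2$. By Sudakov's inequality, the expected supremum over the unit ball is therefore at least $cj^{1/2}\lambda_{j+1}^{1/4}$. Thus the process is unbounded as soon as $\limsup j^2\lambda_j=\infty$. Theorem 6.1 covers these spectra too.

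## 7. Concluding remarks

At the laws (2.1), and under the conditions stated above, a single coordinate of the first projection-pursuit direction obeys the rate one would expect in two dimensions. The remaining coordinates may overfit. Their effect cancels when the sample is compared with its mirror image.

The results have three limitations.

(a) They use the exact symmetry of (2.1), and so they do not cover contaminated or nonelliptical laws.

(b) They concern the first direction, and later directions only through Corollary 6.1. Deflation on a single sample is not treated, since reflecting the data also changes the orthogonality constraints.

(c) For the MAD we prove upper bounds, and neither a matching lower bound nor a limit law.

## Appendix

By equivariance, take $\mu=0$ and $\lambda_1=1$. When $V>0$, all maximizers lie in the closed span of the $\phi_j$, so we take this span to be $\mathcal H$. Write $\alpha_j=\langle\alpha,\phi_j\rangle$, $\alpha^\perp=\alpha-\alpha_1\phi_1$ and $\sigma(\alpha)=\|\Gamma^{1/2}\alpha\|$.

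We use Gaussian concentration in the following form. If $\Phi$ is odd and $K$-Lipschitz for the Euclidean norm, and $\zeta\sim N(0,I_n)$, then

$$\mathbb P(\Phi(\zeta)\ge u)\le e^{-u^2/(2K^2)}.\tag{A.1}$$

### A.1. The reflection

Fix $j\ge2$ and put $\Delta=1/\lambda_j-1$. Decompose $\alpha=\alpha_1\phi_1+\alpha_j\phi_j+\beta$. Let $x=\sqrt{\lambda_j}\,\alpha_j$, and write $(\alpha_1,x)=r(\cos\omega,\sin\omega)$. For an angle $\theta$, put

$$\xi=\mathbf Z_1\cos\theta+\mathbf Z_j\sin\theta,\qquad\zeta=-\mathbf Z_1\sin\theta+\mathbf Z_j\cos\theta.$$

These are independent standard normal vectors, independent of the $R_i$ and of the other $\mathbf Z_k$. We have

$$\|\alpha\|^2=r^2+\Delta r^2\sin^2\omega+\|\beta\|^2,\qquad \mathbf G(\alpha)=r\cos(\omega-\theta)\,\xi+r\sin(\omega-\theta)\,\zeta+\mathbf G(\beta).\tag{A.2}$$

The *reflected sample* is obtained by replacing $\zeta$ with $-\zeta$. Let $\alpha^*$ have the same $r$ and $\beta$ as $\alpha$, and angle $2\theta-\omega$. By (A.2), the projections of the reflected sample on $\alpha^*$ equal those of the original sample on $\alpha$.

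**Lemma A.1.** *Let $\|\alpha\|\le1$ and $0<\omega\le\pi/2$. Let $\theta$ be the unique integer power of $2$ in $(\omega/4,\omega/2]$, and put $\Lambda=1+\Delta x^2/4$. Then $\|\Lambda\alpha^*\|\le1$, $\Lambda\le5/4$ and $|r\sin(\omega-\theta)|\le x$.*

*Proof.* We have $\sin^2(2\theta-\omega)\le\sin^2(\omega/2)\le\frac12\sin^2\omega$. Hence $\|\alpha^*\|^2\le1-\Delta x^2/2$. Now use $(1+u)^2(1-2u)\le1$ for $u\ge0$. The other claims follow from $\Delta x^2=(1-\lambda_j)\alpha_j^2\le1$ and $0<\theta<\omega$. ∎

**Lemma A.2.** *Almost surely on $\{V>0\}$, all maximizers have the same value of $\alpha_1\alpha_j$, for every $j\ge2$. Put $W_j=\hat\alpha_1\hat\alpha_j1_{\{V>0\}}$. The joint law of $(W_j)_{j\ge2}$ and $1_{E(L,v)}$ is invariant under sign changes of the $W_j$.*

*Proof.* Define

$$N_\theta(\alpha)^2=r^2+\Delta r^2\sin^2(\omega-\theta)+\|\beta\|^2,\qquad V(\theta)=\sup_{N_\theta(\alpha)\le1}S(\mathbf G(\alpha)).$$

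Rotation invariance of $(\mathbf Z_1,\mathbf Z_j)$ makes $V(\theta)$ a stationary process. Its paths are Lipschitz, since $\log N_\theta(\alpha)$ is Lipschitz in $\theta$ uniformly in $\alpha\ne0$. By Fubini's theorem and stationarity, it is almost surely differentiable at $0$.

Any maximizer $\alpha$ satisfies $V(\theta)\ge V/N_\theta(\alpha)$, with equality at $0$. Hence $V'(0)=V\Delta\alpha_1x$, which proves the first claim.

Changing the signs of some $\mathbf Z_j$, $j\ge2$, applies one isometry of $\mathcal H$ to all observations. It preserves their joint law with the $R_i$, as well as $V$ and $E(L,v)$. By the first claim, it changes the signs of the corresponding $W_j$. ∎

### A.2. Proofs for Section 4

**Proof of Theorem 4.1.** Define

$$S_L(z)=\inf_{z'}\{S(z')+L|z-z'|_n\}.$$

This function is $L$-Lipschitz and absolutely homogeneous, and it depends on the sample only through the $R_i$. It is at most $S$, with equality wherever $S$ is $L$-calm.

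Put $\tau=L/(v\Delta\sqrt n)$, and note that $\sqrt{\lambda_j}\kappa_j=1/\Delta$. By Lemma A.2 and symmetry, the probability in the theorem is at most twice that of the following event:

> $S_L\circ\mathbf G$ has a maximizer $\alpha$ over the unit ball, with value $V_L\ge v$, such that $\alpha_1>0$ and $\alpha_1x\ge z\tau$.

On this event $x\ge z\tau$. So there is $k\ge0$ with $t_k\le x<2t_k$, where $t_k=2^kz\tau$. Then $\alpha_1>2^{-k-1}$, and therefore

$$t_k\le\tan\omega<2^{k+2}t_k.$$

Since $\arctan$ is concave, $\arctan t_k\le\omega<2^{k+2}\arctan t_k$. Given $k$, the angle $\theta$ of Lemma A.1 is thus one of at most $k+3$ nonrandom values.

Fix $k$ and $\theta$. Condition on the $R_i$, on $\xi$ and on the remaining score vectors, and set

$$U(\zeta)=\sup\{S_L(\mathbf G(\alpha)):\|\alpha\|\le1,\ |r\sin(\omega-\theta)|\le5t_k/2\}.$$

By (A.2), $U$ is Lipschitz for the Euclidean norm with constant $5t_kL/(2\sqrt n)$.

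Suppose that the event occurs with these $k$ and $\theta$. Then $U(\zeta)\le V_L$. By Lemma A.1, the vector $\Lambda\alpha^*$ is admissible in the supremum, so $U(-\zeta)\ge\Lambda V_L$. Hence

$$U(-\zeta)-U(\zeta)\ge v\Delta t_k^2/4.$$

The left side is odd in $\zeta$ and has Lipschitz constant $5t_kL/\sqrt n$. By (A.1), this inequality has probability at most

$$\exp\Big(-\frac{nv^2\Delta^2t_k^2}{800L^2}\Big)=p^{4^k},\qquad p=e^{-z^2/800}.$$

The total probability is at most $2\sum_{k\ge0}(k+3)p^{4^k}$. This is at most $7p$ if $p\le1/7$, and otherwise there is nothing to prove. ∎

**Proof of Corollary 4.1.** By Theorem 4.1, the $L^p$ norm of $\langle W,\phi_j\rangle$ is at most $C\sqrt p\,L\kappa_j/(v\sqrt n)$. This gives the second inequality. By Lemma A.2, multiplying these coordinates by independent random signs leaves their joint law unchanged. Khintchine's inequality, followed by Minkowski's inequality in $L^{p/2}$, gives the first. ∎

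### A.3. Proofs for Section 5

Chevet's inequality gives $\mathbb E\sup_{\|\alpha\|\le1}|\mathbf G(\alpha)|_n\le1+(\operatorname{tr}\Gamma/n)^{1/2}$. When $\operatorname{tr}\Gamma=O(n)$, Gaussian concentration then yields a constant $K_1$ such that

$$\mathbb P\big(|\mathbf G(\alpha)|_n\le K_1\|\alpha\|\text{ for all }\alpha\big)\to1.\tag{A.3}$$

Under (D), $S$ has a bounded Lipschitz constant on a fixed ball about $\mathbf Z_1$, with probability tending to one. By (2.2) and (A.3), there are constants $L,\varepsilon_0>0$ such that

$$\mathbb P\big(\|\hat\phi-\phi_1\|\le\varepsilon_0,\ E(L,\sigma_0/2)^c\big)\to0.\tag{A.4}$$

**Proof of Theorem 5.1.** By (A.3), (A.4) and consistency, the event $E=E(L,\sigma_0/2)$ has probability tending to one, and $V\to\sigma_0$ in probability. Put

$$\rho_j=\sqrt n\,\hat\alpha_1\hat\alpha_j/\kappa_j-g_j/\sigma_0.$$

We first show that $\rho_j\to0$ in probability along any sequence $j=j_n$.

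Let $\tau=1/(\Delta\sqrt n)$, which tends to zero by the gap assumption. Hats will denote the coordinates of $\hat\phi$ from Section A.1. Theorem 4.1 and consistency give $\hat\omega/\tau=O_P(1)$ and

$$\sqrt n\,\hat\alpha_1\hat\alpha_j/\kappa_j=\hat\omega/\tau+o_P(1)=\hat x/\tau+o_P(1).$$

Choose $\delta_n\to0$ with $\mathbb P(\|\hat\beta\|\le\delta_n/2)\to1$. Fix $\varepsilon\in(0,1)$ and, for $a\in\varepsilon\mathbb Z$, define

$$M_a=\sup\{S(\mathbf G(\alpha)):r^2+\|\beta\|^2=1,\ \|\beta\|\le\delta_n,\ |\omega-a\tau|\le\varepsilon\tau\}.$$

We claim that, for fixed $a,b$ and a constant $c>0$ not depending on $a,b,\varepsilon$,

$$\limsup_n\mathbb P\Big(\Big|\frac{\sqrt n}\tau(M_a-M_b)-(a-b)g_j\Big|>\sqrt\varepsilon\Big)\le2e^{-c/\varepsilon}.\tag{A.5}$$

Reflect at $\theta=(a+b)\tau/2$, so that $M_b(\zeta)=M_a(-\zeta)$. Let $w=(R_i\psi(R_i\xi_i))_i$. For large $n$, every $\alpha$ admissible for $M_a$ satisfies

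$$|r\sin(\omega-\theta)-(a-b)\tau/2|\le2\varepsilon\tau.$$

Take $\eta=\varepsilon/(|a-b|+2)$. There is an event not involving $\zeta$, of probability tending to one, on which three things hold:

- $|w|_n$ is bounded by a constant;
- the Lipschitz property in (D) holds at $\xi$ with this $\eta$;
- for $|\zeta|_n\le2$, all admissible $\mathbf G(\alpha)$ lie in the corresponding ball about $\xi$.

The last property follows from (A.2), with (A.3) applied to $\mathbf G(\beta)$. On this event the function

$$\Phi(\zeta)=M_a(\zeta)-\frac{(a-b)\tau}{2n}\,w\cdot\zeta$$

is a supremum of functions with Euclidean Lipschitz constant at most $C\varepsilon\tau/\sqrt n$ on $\{|\zeta|_n\le2\}$. Compose $\Phi(\zeta)-\Phi(-\zeta)$ with the metric projection onto this ball and apply (A.1). This gives (A.5) with $n^{-1/2}w\cdot\zeta$ in place of $g_j$, even with the threshold $\sqrt\varepsilon/2$.

Finally, $n^{-1/2}w\cdot\zeta-g_j$ is a normalized sum of independent centered terms. Their common variance tends to zero, because $\theta\to0$ and rotations act continuously on Gaussian $L^2$. This proves (A.5).

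Now choose $a,b\in\varepsilon\mathbb Z$ within $\varepsilon$ of $\hat\omega/\tau$ and $g_j/\sigma_0$, respectively. Both lie in $[-K,K]$ with probability close to one if $K$ is large. With probability tending to one, $\hat\phi/(1-\Delta\hat x^2)^{1/2}$ is admissible for $M_a$. Every vector admissible for $M_b$ has squared norm at most $1+\Delta\tau^2(|b|+\varepsilon)^2$. Therefore

$$M_a\ge V(1+\Delta\hat x^2/2),\qquad M_b\le V\{1+\Delta\tau^2(|b|+\varepsilon)^2/2\}.$$

Since $\Delta\tau^2=\tau/\sqrt n$,

$$\frac{\sqrt n}\tau(M_a-M_b)\ge\frac{\sigma_0}2(a^2-b^2)-C_K\varepsilon-o_P(1).$$

Apply (A.5) to all pairs of grid points in $[-K,K]$. Outside an event of limiting probability at most $C_K\varepsilon^{-2}e^{-c/\varepsilon}$, we obtain

$$\frac{\sigma_0}2(a-b)^2\le\sqrt\varepsilon+C_K\varepsilon+o_P(1).$$

Letting $\varepsilon\to0$ and then $K\to\infty$ proves that $\rho_{j_n}\to0$ in probability.

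The variables $\rho_j^21_E$ are uniformly integrable in $j$ and $n$. For the first term of $\rho_j$ this follows from Theorem 4.1. For the second, $g_j^2$ is a sample mean of the integrable variables $R_i^2\psi^2(R_iZ_{i1})$ times an independent $\chi^2_1$ variable. Hence $\sup_j\mathbb E(\rho_j^21_E)\to0$.

Changing the sign of $\mathbf Z_j$ changes that of $\rho_j1_E$ and leaves the others fixed. These variables are thus orthogonal, and

$$\sum_{j\ge2}\kappa_j\langle f,\phi_j\rangle\rho_j=o_P(\nu(f)).$$

Given the $R_i$ and $\mathbf Z_1$, the sum $\sum\kappa_j\langle f,\phi_j\rangle g_j$ is centered normal with variance $\nu^2(f)\,n^{-1}\sum R_i^2\psi^2(R_iZ_{i1})$. Since $\hat\alpha_1\to1$ in probability, both assertions follow. ∎

**Proof of Lemma 5.1.** The law $F$ has a positive symmetric density that is strictly decreasing in $|y|$. Its median is therefore unique. Also, $\mathbb E\chi((RZ_1-m)/s)$ is uniquely minimized at $m=0$, where it has a negative derivative in $s$. Let $\sigma_0$ be the value of the scale functional at $F$.

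To prove (D), it suffices, by a subsequence argument, to consider nonrandom arrays with two properties. The empirical law of $(R_i,Z_{i1})$ converges weakly to the law of $(R,Z_1)$, together with the second moment of $R$. And $|z-\mathbf Z_1|_n\to0$.

Put $y_i=R_iz_i$ and $y_i^0=R_iZ_{i1}$. Then $n^{-1}\sum|y_i-y_i^0|\to0$, so the empirical law of $y$ tends to $F$. The minimizing locations $m$ tend to $0$, and $s(y)\to\sigma_0$. Near such $y$ all three scales are locally Lipschitz; for the $M$-scale this follows from the implicit function theorem. Almost everywhere, $n\,\partial s/\partial y_i$ equals, respectively,

$$\operatorname{sign}(y_i-m),\qquad\frac2n\sum_k\operatorname{sign}(y_i-y_k),\qquad\frac{\chi'(u_i)}{n^{-1}\sum_k\chi'(u_k)u_k},\quad u_i=\frac{y_i-m}{s(y)}.$$

Take $\psi(y)$ to be, respectively,

$$\operatorname{sign}y,\qquad 4F(y)-2,\qquad\frac{\chi'(y/\sigma_0)}{\mathbb E\{\chi'(RZ_1/\sigma_0)RZ_1/\sigma_0\}}.$$

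The differences $n\,\partial s/\partial y_i-\psi(y_i^0)$ are bounded and tend to zero in empirical measure. The $R_i^2$ are uniformly integrable under the empirical laws. Hence

$$\frac1n\sum_iR_i^2\{n\,\partial s/\partial y_i-\psi(y_i^0)\}^2\to0.$$

This is the gradient bound required by (D).

For the second assertion, let $P_n$ be the empirical law of the sample and $P$ the law of $X$. For each $1$-Lipschitz function $h$, symmetrization and contraction give

$$\mathbb E\sup_{\|\alpha\|\le1}|(P_n-P)h(\langle\alpha,\cdot\rangle)|\le4(\mathbb ER^2\operatorname{tr}\Gamma/n)^{1/2}.$$

Apply this to $(|y|-K)_+$, with $K$ large, and to a finite net of the $1$-Lipschitz functions on $[-K,K]$ that vanish at $0$. If $c$ is small, then with high probability the empirical and true laws of $\langle\alpha,X\rangle$ are close in the Wasserstein distance $W_1$, uniformly in $\alpha$.

The true laws belong to the compact family of laws of $aRZ_1$, $0\le a\le1$. Each standard scale functional is $W_1$-continuous at every member of this family. So $\sup_\alpha|S(\mathbf G(\alpha))-\sigma_0\sigma(\alpha)|$ is as small as desired, with high probability. The inequality $\sigma(\alpha)\le1-\gamma\|\alpha^\perp\|^2/2$ completes the proof. ∎

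**Proof of Corollary 5.1.** For (a), Lemma 5.1 and (A.4) show that $E(L,\sigma_0/2)\cap\{\hat\alpha_1\ge1/2\}$ has probability at least $1-\varepsilon/2$. Apply Corollary 4.1 with $b_j=1$ and with $b_j=\lambda_j$. Then use $\kappa_j^2\le\lambda_j/\gamma^2$ and Markov's inequality. Part (b) follows from Lemma 5.1 and Theorem 5.1. ∎

### A.4. Two counting lemmas

The first lemma rests on Gordon's (1988) min–max comparison; see also Thrampoulidis, Oymak and Hassibi (2015). Montanari and Zhou (2022) make a related use of it.

Let $\mathbf N\sim N(0,I_n)$, and let $G_0$ be an independent copy of $G$. For any nonrandom $\mathcal E\subset\mathcal H\times\mathbb R^n$ and any $\eta>0$,

$$\mathbb P\Big(\inf_{(\beta,y)\in\mathcal E}\|\mathbf G(\beta)-y\|_2<\eta\Big)\le2\,\mathbb P\Big(\inf_{(\beta,y)\in\mathcal E}\{\|\sigma(\beta)\mathbf N-y\|_2-\langle\beta,G_0\rangle\}\le\eta\Big).\tag{A.6}$$

For finite $\mathcal E$, this is the comparison applied to $\min_{\mathcal E}\max_{\|u\|_2=1}u\cdot(\mathbf G(\beta)-y)$. The general case follows by separability.

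**Lemma A.3.** *Let $\operatorname{tr}\Gamma\le T$. Let $\mathcal T$ be a linear space of functions of $(R,Z_1,Z_j)$, of dimension at most $5$, that contains the constants. Let $\rho,b>0$ and $z\ge1$. With probability at least $1-4e^{-z^2}$, for all $h\in\mathcal T$ and all $\beta\perp\phi_1,\phi_j$ with $\|\beta\|\le\rho$,*

$$\frac1n\#\{i:\langle\beta,G_i\rangle\ge h_i\}\le\mathbb P(\langle\beta,G\rangle\ge h-b)+C\Big(\frac z{\sqrt n}+\frac{z^2\rho^2}{nb^2}\Big).$$

*Here $h_i=h(R_i,Z_{i1},Z_{ij})$, and $C$ depends only on $T$.*

*Proof.* Condition on all $(R_i,Z_{i1},Z_{ij})$. Let $\mathcal E$ consist of the pairs $(\beta,y)$ for which the inequality fails for some $h$ when $y$ replaces $\mathbf G(\beta)$. Apply (A.6) with $\eta=\rho$, and then remove the conditioning.

The sets $\{aN\ge h\}$, for $a\in\mathbb R$ and $h\in\mathcal T$, form a VC class of bounded dimension. So, with probability at least $1-2e^{-z^2}$, all their empirical frequencies are within $C'z/\sqrt n$ of their probabilities, and $\|G_0\|\le C'z$.

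Suppose that the event on the right of (A.6) also occurs. Then some pair in $\mathcal E$ has $\|\sigma(\beta)\mathbf N-y\|_2\le C''z\rho$. For this pair and every $h$,

$$\#\{y_i\ge h_i\}\le\#\{\sigma(\beta)N_i\ge h_i-b\}+(C''z\rho/b)^2.$$

For large $C$ this contradicts the definition of $\mathcal E$. ∎

Applying the lemma also to $(-\beta,-h)$ bounds the frequency of $\{h\le\langle\beta,G\rangle\le h'\}$, for $h\le h'$ in $\mathcal T$. The bound is the probability of the interval enlarged by $b$, plus twice the remainder.

For the second lemma, let $e$ be uniform on $\{-1,1\}^n$. Consider a family of objects $a$, each with a value $s(a)>0$ and functions $f_{a,i}:\{-1,1\}\to\{0,1\}$. Call $i$ *sensitive* for $a$ if $f_{a,i}$ is not constant. Put

$$U_k(e)=\sup\Big\{s(a):\sum_if_{a,i}(e_i)\ge k\Big\}.$$

Let $U_k^D$ be the same supremum restricted to objects with at most $D$ sensitive indices.

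**Lemma A.4.** *For $d,D>0$, we have $\mathbb P\{U_k^D(-e)>U_{k-d}(e)\}\le2\exp\{-d^2/(8D)\}$.*

*Proof.* Put $p=\exp\{-d^2/(8D)\}$. Suppose that $U_k^D(e)>u\ge U_{k-d}(e')$. An object witnessing the first inequality has count below $k-d$ at $e'$. So $e$ and $e'$ differ on more than $d$ of its sensitive indices. The convex distance $d_T$ from $e$ to $\{U_{k-d}\le u\}$ is therefore at least $d/\sqrt D$.

Talagrand's (1995) inequality $\mathbb P(B)\,\mathbb P(d_T(\cdot,B)\ge t)\le\exp(-t^2/4)$ now gives

$$\mathbb P(U_k^D>u)\,\mathbb P(U_{k-d}\le u)\le p^2\quad\text{for all }u.$$

Let $u_0=\inf\{u:\mathbb P(U_k^D>u)\le p\}$. Then $\mathbb P(U_k^D>u_0)\le p$ and $\mathbb P(U_{k-d}<u_0)\le p$. Since $-e$ has the law of $e$, the result follows. ∎

### A.5. Proofs for Section 6

**Proof of Theorem 6.1.** Constants may depend on $\gamma,T,\varepsilon$ and the law of $R$, and $n$ is large. We discard a bounded number of events of probability at most $\varepsilon$, which suffices.

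Put $Y_i(\alpha)=\langle\alpha,X_i\rangle$, $q=F^{-1}(3/4)$ and $k_0=\lfloor n/2\rfloor$. The density of $F$ is bounded, positive and continuous. Let $Q_k(y)$ be the $k$th largest of the $|y_i|$, so that

$$Q_{k_0+1}(y-\operatorname{med}y)\le\operatorname{MAD}(y)\le Q_{k_0}(y-\operatorname{med}y).$$

Steps 1–3 treat a relaxed problem in which the center may move freely in a small window. Steps 4 and 5 show that $\hat\phi$ is nearly optimal for that problem.

*Step 1: localization.* Let $\eta=q\gamma/8$. We claim that there is an event $\Omega_1$, of probability at least $1-\varepsilon$, on which the order statistics satisfy

$$|Y_{(i)}(\alpha)-\sigma(\alpha)F^{-1}(i/n)|\le\eta\|\alpha^\perp\|^2+Cn^{-1/2}\tag{A.7}$$

for all $\|\alpha\|\le1$ and $n/8\le i\le7n/8$.

Fix a small $\eta'>0$. For each $l\ge0$, apply Lemma A.3 with $j=2$, $\mathcal T=\operatorname{span}(1,1/R,Z_1,Z_2)$ and

$$\rho_l=2^ln^{-1/4},\qquad z_l=z_0+l,\qquad b_l=(\eta'4^{l-1}+M)n^{-1/2}.$$

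For large $z_0$, the failure probabilities sum to at most $\varepsilon$. For large $M$, each remainder is at most $b_l$. Given $\alpha$, use the least $l$ with $\|\alpha^\perp\|\le\rho_l$. With $b=\eta'\|\alpha^\perp\|^2+(M+1)n^{-1/2}$, we get

$$\frac1n\#\{Y_i(\alpha)\ge y\}\le\mathbb P\{\sigma(\alpha)Z_1\ge y/R-b\}+b\quad\text{for all }y.$$

We may assume that $b\le1/32$. Take $y=\sigma(\alpha)F^{-1}(p)+Kb$ with $p\in[1/9,8/9]$. The right side is then less than $1-p$, provided that $K'$ and then $K$ are large constants, chosen independently of $\eta'$:

- If $\sigma(\alpha)\ge K'b$, it is at most $1-p-(cK'-1)b/\sigma(\alpha)+b$.
- Otherwise, it is at most $\mathbb P\{R(K'|Z_1|+1)\ge K-CK'\}+b$.

Choosing $\eta'\le\eta/K$ gives the upper bound in (A.7). The lower bound follows by using $-\alpha$.

On $\Omega_1$, for $\|\alpha\|\le1$, $|k-k_0|\le\sqrt n$ and every real $m$, it follows that

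$$|Q_k(Y(\alpha)-m)-q\sigma(\alpha)|\le|m|+\eta\|\alpha^\perp\|^2+Cn^{-1/2},\qquad|\operatorname{med}Y(\alpha)|\le\eta\|\alpha^\perp\|^2+Cn^{-1/2}.$$

Recall that $\sigma(\alpha)\le1-\gamma\|\alpha^\perp\|^2/2$. Comparing $\hat\phi$ with $\phi_1$ gives

$$\|\hat\phi^\perp\|^2+|V-q|\le Cn^{-1/2},\qquad|\operatorname{med}Y(\hat\phi)|+|\operatorname{med}Y(\phi_1)|\le C_0n^{-1/2}.\tag{A.8}$$

The same bounds give the following implication, for $\alpha_1\ge0$ and $m=O(n^{-1/2})$:

$$Q_k(Y(\alpha)-m)\ge q-O(n^{-1/2})\ \Longrightarrow\ \|\alpha^\perp\|^2+(1-\alpha_1)=O(n^{-1/2}).\tag{A.9}$$

Such an $\alpha$ belongs to $\mathcal U=\{\|\alpha\|\le1,\ \|\alpha-\phi_1\|\le n^{-1/5}\}$.

Set $\delta=4C_0n^{-1/2}/q$. A *triple* is $(\alpha,m,s)$ with $\|\alpha\|\le1$, $s>0$ and $|m|\le\delta s$. It *counts* observation $i$ if $|Y_i(\alpha)-m|\ge s$. It is a *$k$-triple* if it counts at least $k$ observations. Let $V_k$ be the supremum of $s$ over all $k$-triples. On $\Omega_1$, all $V_k$ with $|k-k_0|\le\sqrt n$ lie in a nonrandom interval $I=[q-Cn^{-1/2},q+Cn^{-1/2}]$.

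*Step 2: changing the count.* Choose $K_0$ so large that

$$\mathcal C=\{u\in\mathcal H:\|u\|\le K_0,\ |u_1|\le q/4\},\qquad\mathcal O=\{u\in\mathcal H:\|u\|\le K_0,\ |u_1|\ge2q\}$$

both have probability at least some $c>0$. For $s\in I$, let $N(s)$ be the largest count of a triple $(\alpha,m,s)$ with $\alpha\in\mathcal U$. Such triples count every observation in $\mathcal O$ and none in $\mathcal C$.

Condition on which observations fall in $\mathcal C\cup\mathcal O$, and on the values of the others. Then $N(s)$ is a constant plus a binomial variable whose success probability is bounded away from $0$ and $1$. Hence $\sup_k\mathbb P(N(s)=k)\le Cn^{-1/2}$.

A triple can be scaled down without changing its count. So on $\Omega_1$, by (A.9), $N(s)\ge k$ if $s<V_k$, and $N(s)<k$ if $s>V_k$. For integers $1\le d\le\sqrt n$, this gives

$$\mathbb E\{(V_{k_0-d}-V_{k_0+d})1_{\Omega_1}\}\le\int_I\mathbb P(k_0-d\le N(s)<k_0+d)\,ds\le Cd/n.$$

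Put $d_l=\lceil2^ln^{1/3}\rceil$, and apply Markov's inequality for each $l\ge0$. We obtain $\Omega_2\subset\Omega_1$, of probability at least $1-2\varepsilon$, on which

$$V_{k_0-d_l}-V_{k_0+d_l}\le C2^{3l/2}n^{-2/3}\quad\text{whenever }d_l\le\sqrt n.\tag{A.10}$$

*Step 3: the reflection.* Let $\mathcal N_K$ be the set of $\alpha$ with $\alpha_1\ge0$ that occur in a $k_0$-triple with $s\ge V_{k_0}-Kn^{-2/3}$. We claim that, for every $K>0$ and $j\ge2$,

$$\mathbb E\Big(\sup_{\alpha\in\mathcal N_K}\alpha_j^2\,1_{\Omega_2}\Big)\le C_Kn^{-2/3}.\tag{A.11}$$

Suppose that $\Omega_2$ occurs and that such a triple has $t\le\alpha_j<2t$, where $t=2^ln^{-1/3}$. Negative $\alpha_j$ are treated in the same way. By (A.9), $t\le Cn^{-1/4}$ and $\alpha_1\ge1/2$. Thus $d_l\le\sqrt n$, and the angle $\theta$ of Lemma A.1 is one of at most three values determined by $j$ and $l$. Fix $\theta$ and write $\zeta_i=e_i|\zeta_i|$.

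Changing $e_i$ moves $\langle\alpha,G_i\rangle$ by at most $4t|\zeta_i|$. A sensitive index therefore satisfies

$$|\langle\alpha,G_i\rangle-y/R_i|\le4t|\zeta_i|\quad\text{for }y=m+s\text{ or }y=m-s.$$

Apply Lemma A.3 with $\mathcal T=\operatorname{span}(1,1/R,Z_1,Z_j,|\zeta|)$, $\rho=1$, $b=t$ and $z^2=2^l$. Its remainder is at most $Ct$. The coefficient of $\xi$ in (A.2) is at least $\alpha_1\ge1/2$, so the enlarged intervals also have probability at most $Ct$. Except with probability $4\exp(-2^l)$, every triple under consideration thus has at most $D=Cnt$ sensitive indices.

By Lemma A.1, $(\Lambda\alpha^*,\Lambda m,\Lambda s)$ is a $k_0$-triple for the reflected sample, with the same sensitive indices. Since $\Lambda\ge1+\gamma t^2/4$, (A.10) gives

$$\Lambda s\ge V_{k_0}+(q\gamma4^l/8-K)n^{-2/3}>V_{k_0-d_l}$$

once $l\ge l_0(K)$. Condition on everything except $e$, and apply Lemma A.4 to the family of all triples. The event just described has probability at most $2\exp\{-d_l^2/(8D)\}\le2\exp(-c2^l)$. Summing these bounds over $l\ge l_0$, with weights $4^{l+1}n^{-2/3}$, proves (A.11).

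*Step 4: changing the center.* Let $\mathcal G=\{a\in n^{-2/3}\mathbb Z:|a|\le5q\delta\}$, a grid of $O(n^{1/6})$ points. Put

$$V_k(a)=\sup_{\alpha\in\mathcal U}Q_k(Y(\alpha)-a\alpha_1).$$

Let $\mathbb P_a$ be the joint law of the $(R_i,X_i)$ when $\mu=a\phi_1$. Then

$$\frac{d\mathbb P}{d\mathbb P_a}=\exp\Big(-a\sum_i\frac{Y_i(\phi_1)}{R_i^2}+\frac{a^2}2\sum_i\frac1{R_i^2}\Big).$$

Since $\mathbb ER^{-2}<\infty$, the two sums are $O_P(\sqrt n)$ and $O_P(n)$. So there is an event $\Omega_3$, of probability at least $1-\varepsilon$, such that

$$\mathbb P(B\cap\Omega_3)\le C\,\mathbb P_a(B)\quad\text{for all events }B\text{ and all }|a|\le5q\delta.\tag{A.12}$$

Take $a,a'\in\mathcal G$, and put $\bar a=(a+a')/2$ and $k=k_0+1+d_0$. Under $\mathbb P_{\bar a}$ we may write $X_i=\bar a\phi_1+e_iX_i'$, with $e$ uniform and independent of the $X_i'$. Replacing $e$ by $-e$ exchanges $V_k(a)$ and $V_k(a')$.

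On $\Omega_1$, a pair $(\alpha,s)$ that nearly attains $V_k(a)$ satisfies (A.9). Its sensitive observations have $Y_i(\alpha)$ within $Cn^{-1/2}$ of $\pm q$. By (A.7), there are at most $C\sqrt n$ of them. Lemma A.4 and (A.12) give

$$\mathbb P\big(V_k(a)>V_{k_0+1}(a'),\ \Omega_1\cap\Omega_3\big)\le C\exp(-cn^{1/6}).$$

Rounding $m/\alpha_1$ to the grid shows that $V_k\le\max_{a\in\mathcal G}V_k(a)+n^{-2/3}$ on $\Omega_1$. Take a union bound over the pairs $a,a'$ and use (A.10) with $l=1$. On $\Omega_2\cap\Omega_3$, except with probability $o(1)$,

$$\min_{a\in\mathcal G}V_{k_0+1}(a)\ge V_{k_0}-Cn^{-2/3}.\tag{A.13}$$

*Step 5: restoring the median.* For $a\in\mathcal G$, put $X_i^a=X_i-a\phi_1$. Fix a dense sequence in $\mathcal U$. Let $\alpha^a$ be its first element that maximizes, up to an error $1/n$,

$$Q_{k_0+1}\big((\langle\alpha,X_i^a\rangle1\{X_i^a\notin\mathcal C\})_i\big).$$

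Write $y_i=\langle\alpha^a,X_i^a\rangle$ and $y_i^0=\langle\phi_1,X_i^a\rangle$. Points of $\mathcal C$ have projections of absolute value at most $q/2$. So, on $\Omega_1$,

$$Q_{k_0+1}(y)\ge V_{k_0+1}(a)-1/n.\tag{A.14}$$

We need two facts about this construction.

(i) The direction $\alpha^a$ does not depend on the values of those $X_i^a$ that lie in $\mathcal C$. Let $\ell=K'n^{-2/3}$, with $K'\ge1$ fixed. Uniformly in $\alpha\in\mathcal U$,

$$\mathbb P(X\in\mathcal C,\ 0<\langle\alpha,X\rangle\le\ell)\ge c\ell.$$

To see this, restrict $R$ to a compact subset of $(0,\infty)$ and $\|G^\perp\|^2$ to $[0,2T]$, take $K_0$ large, and integrate over $Z_1$. Now apply a conditional binomial bound under $\mathbb P_a$, then (A.12), and then a union bound. On $\Omega_3$, except with probability $o(1)$, each of $(0,\ell]$ and $[-\ell,0)$ contains at least $cK'n^{1/3}$ of the $y_i$, for every $a\in\mathcal G$.

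(ii) The direction $\alpha^a$ is unchanged by sign changes of the $X_i^a$. So is the set $J=\{i:\operatorname{sign}y_i\ne\operatorname{sign}y_i^0\}$. Put

$$\Sigma_0=\sum_i\operatorname{sign}y_i^0,\qquad\Sigma_1=\sum_{i\in J}(\operatorname{sign}y_i-\operatorname{sign}y_i^0).$$

Under $\mathbb P_a$, condition on the pairs $\{\pm X_i^a\}$. Apply Hoeffding's inequality to the signs in $J$, and the bound on binomial point probabilities to those outside $J$. For fixed $M$ and $K''$, this gives

$$\mathbb P_a\big(|J|\le Mn^{2/3},\ |\Sigma_0|\le Mn^{1/3},\ |\Sigma_1|>K''n^{1/3}\big)\le CMn^{-1/6}\exp\{-K''^2/(8M)\}.$$

The grid has $O(n^{1/6})$ points. By (A.12), given $M$ we can choose $K''$ so that, on $\Omega_3$ and except with probability $\varepsilon$, this event occurs for no $a\in\mathcal G$.

Now let $a$ be the grid point nearest to $\operatorname{med}Y(\phi_1)$. By (A.8), $|a|\le q\delta/2$. With probability tending to one, every grid cell contains at most $Cn^{1/3}$ of the $Y_i(\phi_1)$. Hence $|\Sigma_0|\le Cn^{1/3}$.

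By (A.13) and (A.14), the triple $(\alpha^a,a\alpha^a_1,Q_{k_0+1}(y))$ shows that $\alpha^a\in\mathcal N_K$ for a constant $K$. Multiply (A.11) by $\lambda_j$, sum over $j$ and use Markov's inequality. Except with probability $\varepsilon$,

$$\sigma((\alpha^a)^\perp)\le Cn^{-1/3}.$$

Every $i\in J$ satisfies

$$|\langle(\alpha^a)^\perp,G_i\rangle|\ge|Z_{i1}|/2-|a|/R_i.$$

Apply Lemma A.3 with $j=2$, $\mathcal T=\operatorname{span}(1,1/R,|Z_1|,Z_2)$, $\rho=1$, $b=n^{-1/3}$ and a large constant $z$. Except with probability $\varepsilon$,

$$|J|\le Cn\{\sigma((\alpha^a)^\perp)+|a|\,\mathbb ER^{-1}+n^{-1/3}\}\le Cn^{2/3}.$$

Fact (ii) now gives $|\sum\operatorname{sign}y_i|\le Cn^{1/3}$. Fact (i), with $K'$ large, then gives $|\operatorname{med}y|\le\ell$. Therefore

$$V\ge\operatorname{MAD}(y)\ge Q_{k_0+1}(y)-\ell\ge V_{k_0}-Cn^{-2/3}.$$

By (A.8), $(\hat\phi,\operatorname{med}Y(\hat\phi),V)$ is a $k_0$-triple. So $\hat\phi\in\mathcal N_K$, for a larger constant $K$, on an event $\Omega_4\subset\Omega_2$ of probability at least $1-7\varepsilon$.

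*Step 6: linear functionals.* Let $W_j$ be as in Lemma A.2. By (A.11), $\mathbb E(W_j^21_{\Omega_4})\le Cn^{-2/3}$ for all $j\ge2$. Define

$$B=\big\{\mathbb P\big(\Omega_4\,\big|\,|W_2|,|W_3|,\dots\big)\ge1/2\big\}.$$

Then $\mathbb P(B^c)\le2\mathbb P(\Omega_4^c)$ and $\mathbb E(W_j^21_B)\le2\mathbb E(W_j^21_{\Omega_4})$. By Lemma A.2, the variables $W_j1_B$ are orthogonal. Hence

$$\mathbb E\Big\{\Big(\sum_{j\ge2}W_j\langle f,\phi_j\rangle\Big)^21_B\Big\}\le C\|f\|^2n^{-2/3}.$$

On $A=B\cap\Omega_4$, the sum equals $\hat\alpha_1\langle\hat\phi^\perp,f\rangle$. Also $1-\hat\alpha_1\le\|\hat\phi^\perp\|^2\le Cn^{-1/2}$ there, by (A.8). This proves the first two assertions. The last follows by taking $f=\lambda_j^{1/2}\phi_j$ and summing over $j$. ∎

**Proof of Corollary 6.1.** We use induction on $k$, adding $\|\tilde\phi_k-\phi_k\|=o_P(1)$ to the statement. Let $\Pi$ be the projection onto the orthogonal complement of $\tilde\phi_1,\dots,\tilde\phi_{k-1}$. Then $\Pi\Gamma\Pi$ converges in probability, in operator norm, to $\sum_{j\ge k}\lambda_j\phi_j\otimes\phi_j$.

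The vector $u=\phi_k-\Pi\phi_k$ has squared norm $\sum_{i<k}\langle\tilde\phi_i,\phi_k\rangle^2=O_P(n^{-2/3})$, and

$$(\Pi\Gamma\Pi-\lambda_k)\Pi\phi_k=-\Pi\Gamma u.$$

With probability tending to one, all eigenvalues of $\Pi\Gamma\Pi$ except the largest stay away from $\lambda_k$. Its leading eigenfunction $\bar\phi$, suitably signed, therefore satisfies $\|\bar\phi-\phi_k\|=O_P(n^{-1/3})$.

Given the earlier blocks, the $\Pi X_i$ of block $k$ follow (2.1) with scatter operator $\Pi\Gamma\Pi$. With probability tending to one, this operator satisfies the conditions of Theorem 6.1 for fixed $\gamma$ and $T$. That theorem bounds the norm, the linear functionals and the score error of $\tilde\phi_k-\bar\phi$. Since this vector lies in the range of $\Pi$, its score errors under $\Gamma$ and under $\Pi\Gamma\Pi$ agree. The triangle inequality completes the induction. ∎
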